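# A short proof that clique constraints are facets in the Miller–Tucker–Zemlin space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bektaş and Gouveia (2014) studied the polyhedron spanned by the arc and position variables of $m$ non-depot nodes in an asymmetric traveling salesman problem on $n$ nodes. Their main result states that the clique subtour elimination constraint defines a facet for $m=4$ and $n\ge5$, so that no generalized Desrochers–Laporte inequalities valid for this polyhedron can replace it. Their proof uses a computer calculation on a $16\times24$ matrix. We give a proof of a few lines, based on moving the first node of a path to its end. It works whenever $4\le m\le n-2$, and settles their conjecture on larger sets in this range. The case $m=n-1\ge4$, which includes their case $n=5$, depends on how the definition is read. The same proof applies if only differences of positions are bounded, whereas the statement is false if positions are confined to $[0,n-2]$. For $4\le m\le n-4$, the argument also extends to the convex hull of complete tours.

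*Keywords:* Asymmetric traveling salesman problem; Miller–Tucker–Zemlin constraints; Subtour elimination constraints; Facets

## 1. Introduction

Consider the complete loop-free directed graph on the nodes $1,\dots,n$, with a cost on each arc and node 1 as the depot. The asymmetric traveling salesman problem (ATSP) asks for a cheapest Hamiltonian circuit. Its standard models have a binary variable $x_{ij}$ for each arc, degree equations at each node, and constraints that exclude subtours. Writing $x(S)$ for the sum of the variables of the arcs with both ends in $S$, the constraints of Dantzig, Fulkerson, and Johnson (1954) are

$$x(S)\le |S|-1\qquad \forall S\subseteq\{2,\dots,n\},\ |S|\ge2. \tag{1.1}$$

We call them CLIQUE constraints.

### 1.1. The Miller–Tucker–Zemlin inequalities and their liftings

Miller, Tucker, and Zemlin (1960) exclude subtours by giving each non-depot node $i$ a position $u_i$, which counts the nodes visited between the depot and $i$. Desrochers and Laporte (1991) lifted these MTZ inequalities to the DL inequalities

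$$u_i-u_j+(n-1)x_{ij}+(n-3)x_{ji}\le n-2. \tag{1.2}$$

The sum of (1.2) for $(i,j)$ and for $(j,i)$ gives the CLIQUE constraint on $\{i,j\}$.

Bektaş and Gouveia (2014) asked whether larger CLIQUE constraints arise in the same way. To find out, they introduced a polyhedron $\mathcal P^m_{DL}$ on the variables of $m$ nodes, and for $m=3$ they found suitable inequalities. Their Proposition 7, the main theorem considered here, states that (1.1) is itself a facet of $\mathcal P^4_{DL}$ for $n\ge5$. This rules out such inequalities on four nodes, and they conjectured the same for larger sets.

Among later papers, Dietz, Adams, and Yang (2022) interpret MTZ inequalities through conditional logic, and Angulo and Morán (2024) study parametric versions, including two-node convex hulls. The latter authors and Velednitsky (2018) use shortest paths to handle projections onto the $x$ space, a separate topic that we do not treat. We know of no later proof of the four-node theorem or of the conjecture.

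### 1.2. Motivation

The published proof lists the 24 Hamiltonian paths on four nodes and has the rank of the resulting matrix computed numerically. This motivates the following question:

*Is there a reason, checkable by hand and independent of the size of the set, why the behavior changes at four nodes?*

We give such a reason. It is one identity, equation (2.1) below, obtained by comparing two paths. The framework is the standard indirect method for facets, in which one compares similar tight solutions to determine the coefficients of an equation (see Grötschel & Padberg, 1985). Hamiltonian paths were used to simplify the study of the symmetric problem by Queyranne and Wang (1993). Our contribution is a pair of paths that differ in only one position variable, although an exchange of nodes normally changes several.

Section 2 contains the whole proof of the main theorem, for sets of every size from four up. The later sections are complements. Section 3 treats the exceptional sets, Section 4 passes to complete tours, and Section 5 concludes.

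## 2. Polyhedra on four or more nodes

Fix $S\subseteq\{2,\dots,n\}$ with $|S|=m$. Take a real variable $u_a$ for each node of $S$ and a binary variable $x_{ab}$ for each arc inside $S$, and call an arc *selected* if $x_{ab}=1$. The polyhedron $\mathcal P^m_{DL}\subseteq\mathbb R^{m^2}$ is the convex hull of the points $(u,x)$ satisfying:

- (A1) at most one selected arc enters, and at most one leaves, each node;
- (A2) if $x_{ab}=1$, then $u_b=u_a+1$;
- (A3) $0\le u_a\le n-2$ for all $a\in S$.

Bektaş and Gouveia also list conditions on paths of two and three arcs, which follow from (A2). They state (A3) for two and three nodes. Their four-node list omits it and displays only

- (A3′) $|u_a-u_b|\le n-2$ for all $a,b\in S$.

To cover both readings, let $\widetilde{\mathcal P}^m_{DL}$ be the convex hull obtained with (A3′) in place of (A3).

By (A2), the selected arcs contain no circuit. By (A1), they therefore partition $S$ into $m-x(S)\ge1$ paths, counting isolated nodes as paths. Hence $x(S)\le m-1$ is valid for both polyhedra, and it is tight at Hamiltonian paths of $S$.

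**Proposition 1.** *Let $m\ge4$. The inequality $x(S)\le m-1$ defines a facet of $\mathcal P^m_{DL}$ for $n\ge m+2$, and a facet of $\widetilde{\mathcal P}^m_{DL}$ for $n\ge m+1$.*

**Proof.** Let $F$ be the face on which $x(S)=m-1$, and suppose that $\sum\alpha_au_a+\sum\beta_{ab}x_{ab}$ is constant on $F$. Given distinct $i,j,k\in S$, take a Hamiltonian path $(j,k,\dots,i)$ and move $j$ to the end, leaving all other nodes where they are:

$$\begin{array}{l|ccccc}
\text{position}&0&1&\cdots&m-1&m\\ \hline
\text{before}&j&k&\cdots&i&\\
\text{after}&&k&\cdots&i&j
\end{array}$$

Both points lie in $F$, since (A3) needs $m\le n-2$ and (A3′) needs $m-1\le n-2$. The move replaces the arc $(j,k)$ by $(i,j)$ and raises $u_j$ by $m$. Thus

$$\beta_{jk}=\beta_{ij}+m\alpha_j\qquad\text{for all distinct } i,j,k\in S. \tag{2.1}$$

Two arcs $(j,k)$ and $(j,l)$ with the same tail have the same coefficient: apply (2.1) to both, with a fourth node $i$. Likewise, two arcs $(i,j)$ and $(l,j)$ with the same head have the same coefficient, by using a fourth node $k$. For any arcs $(a,b)$ and $(c,d)$, choosing $e\notin\{a,c\}$ now gives $\beta_{ab}=\beta_{ae}=\beta_{ce}=\beta_{cd}$. So all entries of $\beta$ are equal, and (2.1) yields $\alpha=0$.

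The only linear functions constant on $F$ are therefore the multiples of $x(S)$, so the affine hull of $F$ is the hyperplane $x(S)=m-1$. The origin is feasible and lies off this hyperplane. Hence the polyhedron is full-dimensional and $F$ is a facet. □

For $m=4$, this proves the theorem of Bektaş and Gouveia for all $n\ge5$ under (A3′), and for all $n\ge6$ under (A3). Section 3.2 shows that the one remaining case is false. The consequence for generalized DL inequalities is the usual irredundancy of facets.

**Corollary 2.** *Under the assumptions of Proposition 1, any finite system of linear inequalities that is valid for the polyhedron and implies $x(S)\le m-1$ contains a positive multiple of this inequality.*

**Proof.** By Farkas' lemma, some nonnegative combination of the system reads $x(S)\le\gamma$ with $\gamma\le m-1$. Evaluating it on $F$ shows that every inequality with a positive multiplier is tight on $F$. Each of these has the form $\lambda x(S)\le\lambda(m-1)$, and at least one has $\lambda>0$. □

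## 3. Polyhedral investigation of the exceptional sets

This section shows that, for $\mathcal P^m_{DL}$, neither $m\ge4$ nor $n\ge m+2$ can be dropped from Proposition 1.

### 3.1. Polyhedra on three nodes

For $S=\{i,j,k\}$ there is no fourth node, and further linear functions are constant on $F$. Put $y_{ab}=x_{ab}-x_{ba}$, $\sigma=2-x(S)$ and

$$L_{ijk}=u_i-u_k+y_{ij}+y_{jk}+2y_{ik}.$$

In this notation, the three-node inequality of Bektaş and Gouveia (2014, Eq. (3.1)) becomes

$$L_{ijk}\le(n-2)\sigma. \tag{3.1}$$

Since $L_{kji}=-L_{ijk}$, adding (3.1) for $(i,j,k)$ and $(k,j,i)$ gives $\sigma\ge0$, which is the CLIQUE constraint. For completeness we reprove their Propositions 3 and 4, the second of which they state for $n\ge6$.

**Proposition 3.** *Inequality (3.1) is valid for $\mathcal P^3_{DL}$ for $n\ge4$, and defines a facet for $n\ge5$.*

**Proof.** On the paths $(i,j,k)$, $(i,k,j)$ and $(j,i,k)$, the value of $L_{ijk}$ is $-2+1+1$, $-1-1+2$ and $-1-1+2$, respectively. Reversing a path changes the sign, so $L_{ijk}=0$ whenever $\sigma=0$. If only one arc is selected, $L_{ijk}$ equals $u_j-u_k$, $u_i-u_j$ or $\pm1$. If none is selected, it equals $u_i-u_k$. These values are at most $n-2$, which proves validity.

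Let $n\ge5$. The six Hamiltonian paths have linearly independent arc vectors, because they are obtained by deleting one arc from one of two arc-disjoint directed triangles. Start each at position 0, and one of them also at position 1. This gives seven affinely independent tight points, all with $(\sigma,L_{jki})=(0,0)$. Two more tight points are:

- $(u_i,u_j,u_k)=(n-3,n-2,0)$ with only $(i,j)$ selected, where $(\sigma,L_{jki})=(1,-1)$;
- $(u_i,u_j,u_k)=(n-2,0,1)$ with only $(j,k)$ selected, where $(\sigma,L_{jki})=(1,3-n)$.

The vectors $(1,-1)$ and $(1,3-n)$ are linearly independent, so we have nine affinely independent tight points in $\mathbb R^9$. The origin is feasible and not tight, so the face is a facet. □

### 3.2. Polyhedra on all non-depot nodes

If $m=n-1$, condition (A3) leaves no room for the move used in Proposition 1. Write $u(S)=\sum_{a\in S}u_a$.

**Proposition 4.** *Let $m=n-1\ge4$. The two inequalities*

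$$\pm\Big(u(S)-\tbinom m2\Big)\le\tbinom m2\big(m-1-x(S)\big) \tag{3.2}$$

*are valid for $\mathcal P^m_{DL}$ and together imply $x(S)\le m-1$. This constraint does not define a facet of $\mathcal P^m_{DL}$.*

**Proof.** If $x(S)=m-1$, then (A2) and (A3) force the positions to be $0,\dots,m-1$, so $u(S)=\binom m2$. At the other feasible points $m-1-x(S)\ge1$, and (3.2) follows from $0\le u(S)\le m(m-1)$. Adding the two inequalities gives the CLIQUE constraint.

The polyhedron is full-dimensional, since it contains $[0,n-2]^m\times\{0\}$ and, for each arc, a point selecting that arc alone. The face lies in the two distinct hyperplanes $x(S)=m-1$ and $u(S)=\binom m2$, so it is not a facet. □

Under (A3), the published statement thus fails for $n=5$. The published argument does not detect this because it exhibits 15 independent points, whereas a facet in dimension 16 requires 16. Paths with a common starting position all have the same $u(S)$, so a second starting position is needed.

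## 4. Results for complete tours

Corollary 2 concerns inequalities in the variables of $S$. The same move also handles inequalities that use the rest of the tour. Let $\mathcal Q$ be the convex hull of the vectors $(u,x)$ of all tours, with positions $0,\dots,n-2$.

**Proposition 5.** *If $S\subseteq\{2,\dots,n\}$ and $4\le|S|\le n-4$, then $x(S)\le|S|-1$ defines a facet of $\mathcal Q$.*

**Proof.** Put $W=\{2,\dots,n\}$ and $T=W\setminus S$, so $|T|\ge3$. Eliminate the variables of the depot arcs by the degree equations. Tours then become Hamiltonian paths of $W$, and both $x(W)$ and $u(W)$ are constant on $\mathcal Q$. The face $G$ in question is spanned by the paths that visit $S$ consecutively, and it is nonempty and proper.

Let $f=\sum\alpha_au_a+\sum\beta_{ab}x_{ab}$ be constant on $G$. After subtracting a multiple of $u(W)$, we may assume that $\sum\alpha_a=0$. Then $f$ is unchanged when all positions are shifted equally.

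Take $j\in T$ and distinct $i,k\in W\setminus\{j\}$, not both in $S$. Some Hamiltonian path $(j,k,\dots,i)$ visits $S$ consecutively. Moving $j$ to the end and lowering all positions by one gives another point of $G$, so

$$\beta_{jk}=\beta_{ij}+(n-1)\alpha_j. \tag{4.1}$$

Any two arcs $(j,k)$ and $(j,l)$ can be compared through a common $i$. Take $i\in S$ if $k,l\in T$, and $i\in T\setminus\{j,k,l\}$ otherwise. Thus all arcs leaving $j$ have the same coefficient and, symmetrically, so do all arcs entering $j$. As $|T|\ge3$, the chain $\beta_{ab}=\beta_{ae}=\beta_{ce}=\beta_{cd}$ shows that all arcs inside $T$ share a coefficient $\lambda$. Hence every arc with an end in $T$ has coefficient $\lambda$, and (4.1) gives $\alpha_j=0$ for $j\in T$.

The function $f-\lambda x(W)$ therefore involves only the variables of $S$. Every Hamiltonian path of $S$ starting at position 0 or 1 extends to a point of $G$, and these are the only paths used to derive (2.1). By the proof of Proposition 1, $f-\lambda x(W)$ is a multiple of $x(S)$. So every linear function constant on $G$ is a multiple of $x(S)$ plus a function constant on $\mathcal Q$, and $\dim G=\dim\mathcal Q-1$. □

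## 5. Conclusions

Moving the first node of a path to its end gives the identity (2.1), and a fourth node then forces all arc coefficients to be equal. This replaces the computer calculation of Bektaş and Gouveia and proves their conjecture for $4\le|S|\le n-2$. Under the bounds $0\le u_a\le n-2$, neither end of this range can be extended. For $4\le|S|\le n-4$, the CLIQUE constraint remains a facet when all variables of the tour are available. A finite valid model in the $(u,x)$ space that implies such a constraint must therefore contain it, up to positive scaling and the addition of equations satisfied by all tours.
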